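# A Short Proof of the Slotting Bound for Parallel Routings on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carpenter, Cosares and Saniee proved that every parallel routing of demands on a ring can be slotted using at most T\* = 2z\* slots. Here T\* is the largest demand across a two-edge cut and z\* is the optimal fractional load. We give a two-paragraph proof, which applies one elementary observation twice: first to the paths that the demands do not use, and then to the paths that they do use. The same observation also yields the identity T\* = 2z\*, so the paper is self-contained.

## 1. Introduction

On a SONET ring, each demand travels one way or the other between its endpoints, and it keeps the same time slots along its whole route. Demands that share a link need different slots, and the number of slots determines the cost of the ring. The Demand Routing and Slotting Problem [DRSP] asks for routes and slots that minimize this number.

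The main result of Carpenter, Cosares and Saniee [CCS97, Theorem 5] is that T\* = 2z\* slots suffice for any "parallel" routing. Several natural heuristics for DRSP are therefore 2-approximation algorithms. Later work seeks better ratios for unit demands ([Kum98], [Che04]). We know of no later proof of the theorem itself, although we have not been able to consult the full texts of those two papers.

The proof in [CCS97] rests on six lemmas and has three parts. A case analysis of overlapping routes supplies a node "opposite" to the busiest edge. A second routing, which avoids that edge, is then analyzed to show that the largest and smallest loads sum to at most T\*. Finally, Tucker's heuristic [Tuck75] and the coloring theorem for interval graphs turn this inequality into a slotting.

We keep their plan of paying for the slots with the load of the busiest edge plus one other load. Our contributions are to: 1) read the parallel property as saying that *when two routes meet, so do their complements*; and 2) show that finding the opposite edge and finding a demand that can be slotted last are then the same step. The case analysis, the second routing and the appeal to interval graph coloring all disappear. The step itself, which selects the interval that ends first, is classical. It is the usual way to prove Helly's property for intervals and to find a simplicial vertex of an interval graph (see [Gol80] for these notions).

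Section 2 gives the definitions, and Section 3 contains the whole proof of the slotting bound. Section 4 proves that the two forms of the bound are equal and recovers the approximation guarantees. Section 5 closes with two remarks.

## 2. Notation and Problem Formulation

### 2.1. Notation

Each demand k joins two distinct nodes of a ring and has a positive integer size d_k. We regard paths as sets of edges, and say that two paths *meet* if they share an edge. A *routing* selects for each demand k one of the two paths between its endpoints, its *route* P_k. The complement of a path P in the ring is written P′, and we call P_k′ the *back-up path* of k. The *load* L(e) is the total traffic routed over edge e.

A *slotting* with C slots gives each demand k a set of d_k numbers from {1,…,C}, so that different demands whose routes meet get disjoint sets. As in [CCS97], the numbers need not be consecutive.

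For distinct edges e and f, let T(e,f) be the total size of the demands whose endpoints are separated when e and f are removed. Let T\* be the maximum of T(e,f).

### 2.2. The Linear Relaxation

A *split routing* may divide each demand between its two paths in any real proportions. Let z\* be the smallest possible maximum load of a split routing.

**Observation 1:** In any routing, split or not, L(e) + L(f) ≥ T(e,f). Equality holds if no traffic uses both e and f.

**Proof:** A path contains exactly one of e and f precisely when these edges separate its endpoints. ■

In particular, T\* ≤ 2z\*.

### 2.3. Parallel Routings

Two demands are *parallel* if their chords do not cross, that is, if they can be given paths that do not meet. The edges on neither of these paths lie *between* the demands. A routing is *parallel* if no edge between two parallel demands belongs to both of their routes ([SSW98], [CCS97]).

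The forbidden configuration is thus a pair of disjoint back-up paths together with an edge on neither of them. An edge on neither back-up path is an edge on both routes, so the definition says exactly the following.

**Property 1:** (Parallel Routing) Whenever two routes meet, their back-up paths meet.

## 3. The Slotting Problem

We need one fact about paths on a ring.

**Lemma 1:** Let F be a family of paths, at least one of which avoids the edge x. Then there are a path A in F and an edge y ≠ x such that every path of F that meets A contains x or y.

**Proof:** Removing x turns the ring into a line. Among the paths of F that avoid x, let A be one that ends first on this line, and let y be its last edge. A path of F that avoids x and meets A starts no later than y and ends no earlier than y. ■

The main result follows by using the lemma twice.

**Theorem 1:** Every parallel routing can be slotted using at most T\* slots, and hence at most 2z\* slots.

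**Proof:** We use induction on the number of demands, the case of no demands being trivial. Let e be an edge of maximum load. The back-up paths of the demands routed over e avoid e, and by Property 1 they meet one another. By Lemma 1 with x = e, they all contain some edge f. So no route uses both e and f, and Observation 1 gives

$$L(e)+L(f)=T(e,f)\le T^*.$$

Now apply Lemma 1 to the family of all routes with x = f, which the routes over e avoid. We obtain a demand k and an edge g such that every route meeting P_k, including P_k itself, uses f or g. The demands on these routes have total size at most

$$L(g)+L(f)\le L(e)+L(f)\le T^*.$$

Deleting k keeps the routing parallel and does not increase T\*, so by induction the other demands can be slotted with T\* slots. Those that meet P_k occupy at most T\* − d_k slots, which leaves d_k slots for k. ■

## 4. The Routing Problem

The results of this section are known, and none of them was used above. We include their proofs for completeness.

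### 4.1. The Value of the Linear Relaxation

The statement in [CCS97] includes the identity T\* = 2z\*, which is quoted there from Okamura and Seymour [OS81]. It follows from Lemma 1 and a standard exchange (see [SSW98] and [Sku14, Observation 1]).

Suppose that paths P and Q, possibly equal, carry traffic in a split routing. To *exchange* them, move a small amount ε from P to P′ and the same amount from Q to Q′. The load falls by 2ε on P ∩ Q, rises by 2ε on P′ ∩ Q′, and is unchanged elsewhere.

**Theorem 2:** T\* = 2z\*.

**Proof:** We may assume that z\* > 0. Call an edge *full* if its load is z\*. Take an optimal split routing with the fewest full edges, and let e be full. If P and Q carry traffic over e, then P′ and Q′ share a full edge. Otherwise, a small exchange would preserve optimality and relieve e without making any new edge full.

Contract the edges that are not full. The complements of the paths carrying traffic over e still avoid e and meet one another, so by Lemma 1 they share a full edge f. No traffic uses both e and f, so T(e,f) = L(e) + L(f) = 2z\*. Since T\* ≤ 2z\*, the result follows. ■

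### 4.2. Constructing Parallel Routings

Given non-negative edge weights, a *weight-based* routing sends each demand along its lighter path. Ties are broken by fewest edges and then arbitrarily. Minimum-hop and edge-avoidance routings are examples. An *unsplitting* of a split routing sends each demand entirely along one of the paths that carried part of it.

**Corollary 1:** The following routings are parallel, and so need at most 2z\* slots:

i) every weight-based routing;

ii) every unsplitting of a split routing that has the least total load among those of maximum load z\*.

**Proof:** Suppose that routes P and Q meet while P′ and Q′ do not. Then P′ ⊊ Q and Q′ ⊊ P. In case i), compare paths first by weight and then by number of edges. This gives P ≤ P′ < Q ≤ Q′ < P, a contradiction. In case ii), exchanging P and Q in the split routing lowers some load and raises none, again a contradiction. ■

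These routings can be found in polynomial time, in case ii) by linear programming. The proof of Theorem 1 then gives an order in which to delete the demands. We restore them in reverse order, giving each its lowest available slots. This also takes polynomial time if slots are stored as ranges, since each demand creates at most one new boundary between ranges. Every solution to DRSP uses at least z\* slots, so both methods are 2-approximation algorithms.

## 5. Concluding Remarks

The bound of Theorem 1 is attained, as noted in [CCS97]. If m unit demands join the opposite nodes of a ring with 2m nodes, then all routes meet and T\* = m.

There also seems to be little left to remove from the proof, because Theorem 1 contains the coloring theorem for interval graphs. Take unit demands on a line, with maximum load M. Add a demand of size M along the whole line, and close the ring with an unused edge. This routing is parallel and has T\* = 2M. The added demand takes M slots for itself, so Theorem 1 colors the original intervals with M colors. Our proof is the usual induction for this special case, preceded by one more use of the same lemma to locate the edge f.
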